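\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hi}{{\oplus}}
\newcommand{\lo}{{\ominus}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Time Series Averaging by DBA has\\ Superpolynomial Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DTW barycenter averaging (DBA) is the standard method for averaging time series under dynamic time warping. It can take exponentially many iterations in the worst case. Since optimal warping paths are unique almost everywhere, and since the closely related k-means method has polynomial smoothed complexity, one may expect noise to remove such behavior. We show that it does not. There are samples of at most $m$ time series of length $m$ that, after Gaussian perturbation of inverse polynomial size, admit with high probability an initial solution from which DBA needs $2^{m^{\Omega(1)}}$ iterations. During these iterations all optimal warping paths are unique, yet every iterate is exponentially close to a tie. The result holds in every fixed dimension, including the univariate case. It follows that the smoothed complexity of DBA is neither polynomial nor quasi-polynomial.
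\end{abstract}

\section{Introduction}

\subsection{Time series averaging}

Dynamic time warping (DTW) compares two time series after aligning them along a warping path of least cost \cite{Sakoe1978}. A mean of a sample is a time series that minimizes the sum of squared DTW distances to the sample. Means serve as centroids in clustering and as prototypes in classification \cite{Petitjean2016}. Computing a mean is NP-hard \cite{Bulteau2020}, so applications rely on heuristics.

The best known heuristic is DTW barycenter averaging (DBA) \cite{Petitjean2011}. It alternates between two steps: align the sample optimally to the current solution, and replace every element of the solution by the average of the elements aligned to it. Schultz and Jain \cite{Schultz2018} identified DBA as a subgradient method and proved that it terminates.

\subsection{The problem of slow convergence}

Br\"uning, Driemel, Erg\"ur, and R\"oglin \cite{Bruning2024} initiated the study of how long termination takes. Adapting a construction of Vattani \cite{Vattani2011} for k-means, they found two bivariate time series on which DBA needs exponentially many iterations. Their experiments suggest that this behavior is degenerate.

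There is also a theoretical reason to distrust worst-case examples. Jain and Schultz \cite{Jain2017} proved that the pairs of time series with more than one optimal warping path form a negligible set. They concluded that learning under DTW is gradient descent almost everywhere and that the adverse effects of ties are exceptional. They also observed that the larger set on which any two paths tie consists of exponentially many quadrics. This leaves room for a set of measure zero to influence an algorithm whose iterates depend on the data. We therefore ask whether DBA is fast on generic data.

\subsection{Smoothed analysis}

Smoothed analysis \cite{Spielman2004} makes this question quantitative. An adversary chooses a sample, Gaussian noise of standard deviation $\sigma$ is added, and one measures the expected length of the longest run. In this model, the k-means method needs a number of iterations that is polynomial in the input size and $1/\sigma$, however it is initialized \cite{Arthur2011}.

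For DBA on $N$ time series of length $m$ and dimension $d\geq 2$, with a solution of length $n$, the best known bound is
\begin{equation}\label{eq:known}
\widetilde O\big(N^2\, m^{8N/d+6}\, d^4\, n^6\, \sigma^{-2}\big),
\end{equation}
again for every initialization \cite{Bruning2024}. This is exponential in the sample size $N$. The authors of \cite{Bruning2024} note that the techniques developed for k-means do not give tight bounds for general $N$. To our knowledge, it has remained open whether a polynomial bound holds.

\subsection{Contributions}

Theorem \ref{theorem:main} settles this question:
\begin{quote}\em
In every fixed dimension, the smoothed complexity of DBA is at least $2^{m^{\Omega(1)}}$ for suitable $N,n\leq m$ and $\sigma=m^{-5}$.
\end{quote}
Hence (i) DBA and k-means behave differently under noise, (ii) the exponent of $m$ in \eqref{eq:known} cannot be lowered to $N^{o(1)}$, and (iii) DBA needs superpolynomially many iterations already for univariate time series. The long runs involve no tie-breaking.

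The proof builds on earlier ideas. Michel and Scott \cite{Michel2024} used random subset sums \cite{Lueker1998} to obtain exponentially precise quantities from noisy data, and thereby proved a smoothed lower bound for 3-FLIP in Max-Cut. Their long runs depend on a choice among the improving moves, which DBA does not offer. We use a variant of the multidimensional subset sum theorem of Becchetti et al.~\cite{Becchetti2022}, and a recursive counter in the spirit of \cite{Michel2024,Vattani2011}. The new part is a family of time series on which DBA simulates a threshold network with exponential precision in spite of the noise.

\section{Background}

This section defines warping paths, the DBA algorithm, and smoothed complexity.

\subsection{Time Series and Warping Paths}

Let $\cF=\R^d$. A \emph{time series} of length $m$ is an element $x=(x_1,\ldots,x_m)$ of $\cF^m$. A \emph{warping path} between $x\in\cF^m$ and $z\in\cF^n$ is a sequence $p$ of index pairs, called \emph{cells}, that leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. Its \emph{cost} is
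\[
C_p(x,z)=\sum_{(i,j)\in p}\|x_i-z_j\|^2 .
\]
A path of least cost is \emph{optimal}, and the square root of this cost is the DTW distance $\delta(x,z)$. Following \cite{Jain2017}, the \emph{multi optimal-path set} $\cN^*\subseteq\cF^m\times\cF^n$ consists of the pairs with at least two optimal paths.

\subsection{The DBA Algorithm}

Let $\cX$ be a sample of $N$ time series of length $m$. DBA seeks to minimize
\[
J(z)=\frac1N\sum_{x\in\cX}\delta(x,z)^2,\qquad z\in\cF^n .
\]
A \emph{configuration} $P$ assigns a warping path to every $x\in\cX$. The total cost of these paths is a strictly convex function of $z$. We denote its minimizer by $z(P)$. Thus $z_j(P)$ is the arithmetic mean of all elements that $P$ aligns to index $j$.

Given an initial configuration $P^{(0)}$, DBA sets $z^{(t)}=z(P^{(t)})$ and lets $P^{(t+1)}$ consist of optimal paths between the sample and $z^{(t)}$. It stops when the cost no longer decreases.

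\subsection{Smoothed Complexity}

The \emph{$\sigma$-perturbation} of a sample adds an independent centered Gaussian of standard deviation $\sigma$ to every coordinate of every element. Let $I(\cX)$ be the largest number of iterations of DBA on $\cX$ over all initial configurations. The \emph{smoothed complexity} of DBA, for given $N,m,n,d,\sigma$, is the supremum of $\mathbb{E}\,I(\cX)$, where $\cX$ is the $\sigma$-perturbation of a sample with elements in $[0,1]^d$.

\section{Results}

We first state the lower bound and its consequences. Then we explain the idea of the proof and comment on the scope of the result.

\begin{theorem}\label{theorem:main}
There is a constant $c>0$ with the following property. For every $d\geq1$ there are infinitely many $m$, and integers $N,n\leq m$, such that for every $\sigma\in[0,m^{-5}]$ there is a sample of $N$ time series of length $m$ with elements in $[0,1]^d$ whose $\sigma$-perturbation $\cX$ satisfies the following with probability at least $1-m^{-c}$.

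There is an initial configuration such that the iterates $z^{(t)}\in\cF^n$ of DBA satisfy, for all $0\leq t\leq 2^{m^c}$:
\begin{enumerate}[(i)]
\itemsep0em
\item $J(z^{(t+1)})<J(z^{(t)})$.
\item For every $x\in\cX$, the optimal warping path between $x$ and $z^{(t)}$ is unique.
\item For some $x\in\cX$, the pair $(x,z^{(t)})$ has Euclidean distance at most $2^{-m^c}$ from $\cN^*$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. The choice $\sigma=m^{-5}$ gives the answer to our question.

\begin{corollary}
For no fixed $d\geq1$ is the smoothed complexity of DBA bounded by a polynomial or quasi-polynomial in $N$, $m$, $n$, and $1/\sigma$.
\end{corollary}

The choice $\sigma=0$ gives a worst-case bound on the line, whereas the construction in \cite{Bruning2024} uses the plane.

\begin{corollary}
DBA needs $2^{m^{\Omega(1)}}$ iterations in the worst case on samples of at most $m$ univariate time series of length $m$.
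\end{corollary}

\subsection{Discussion}

\subsubsection{How the noise is cancelled}

We start from a network of $O(r)$ bits that runs for $2^r$ steps. In each step, bit $a$ becomes $1$ if and only if $(Gs)_a>\theta_a$, where $s$ is the current state and $G$ is a Gram matrix. Every bit is represented by a group of time series, each of which has only two competitive warping paths. When the group changes paths, it moves the solution slightly, and this changes the preferences of the neighboring groups.

The weights of the network are exponentially small, so the noise must be cancelled to exponential precision. The initial configuration does this by three choices, each of which solves a random subset sum problem.
\begin{enumerate}
\itemsep0em
\item It selects half of every group, such that the selected series jointly move the solution by the prescribed amount.
\item It fixes many local details of the two paths, such that all selected series of a group have almost the same cost difference between their paths in every state. These series therefore switch simultaneously.
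\item It sets the paths of additional memory series, which put the solution at the required position.
\end{enumerate}
Each choice leaves an imprint on the solution that makes DBA repeat the same choice in the next iteration. The second choice has no counterpart in k-means, where a data point has only polynomially many possible assignments.

\subsubsection{Learning}

By (ii), the cost $J$ is smooth near every iterate under consideration, and every update is a diagonally scaled gradient step. This is the situation described in \cite{Jain2017}. By (iii), the run nevertheless stays exponentially close to the multi optimal-path set for a superpolynomial time. So negligibility of this set gives no polynomial margin at the points that a learning algorithm visits, even when the data are noisy.

\subsubsection{Comments}

\begin{remark}
The initial configuration in Theorem \ref{theorem:main} depends on the perturbed sample. The upper bounds in \cite{Arthur2011,Bruning2024} cover such initializations, so the results are directly comparable. The theorem makes no claim about particular rules, such as starting from a medoid or from a random configuration.
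\end{remark}

\begin{remark}
The proof gives $c=10^{-6}$. We chose the parameters to keep the estimates simple. The theorem rules out a general guarantee and does not predict slow convergence on data of practical size.
\end{remark}

\section{Conclusion}

Inverse polynomial noise does not make DBA converge in polynomial time, even for univariate time series and even along runs without ties. A theoretical explanation of its speed in practice must use more than a small perturbation, for example the initialization rule, a stopping tolerance, or the structure of the data. Whether common initialization rules lead to polynomial smoothed bounds remains open.

\appendix
\section{Proofs}

Sections \ref{sec:prelim}--\ref{sec:proof} treat the univariate case. Section \ref{sec:prelim} proves two auxiliary results that do not involve time series. Section \ref{sec:sample} constructs the sample, Section \ref{sec:paths} determines its optimal warping paths, and Section \ref{sec:tuning} chooses the initial configuration. Section \ref{sec:proof} completes the proof, and Section \ref{sec:multi} extends it to all dimensions.

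\subsection{Preliminaries}\label{sec:prelim}

The first result concerns random signed sums. As in \cite{Becchetti2022}, we use the second moment method. We need a version in which the target may depend on the signs.

\begin{lemma}\label{lemma:sums}
Let $\xi=(\xi_1,\ldots,\xi_k)$ consist of independent standard Gaussian vectors in $\R^D$, where $D\leq k^{1/10}$. For each $\eps\in\{\pm1\}^k$ let
\[
\Phi_\eps=\sum_{l=1}^k\eps_l\xi_l+E_\eps\xi+v_\eps ,
\]
where $E_\eps$ is a fixed matrix of operator norm at most $1$ and $v_\eps$ is a fixed vector with $\|v_\eps\|\leq k^{3/5}$. With probability $1-O(k^{-1/10})$ there is an $\eps$ with $\|\Phi_\eps\|\leq\exp(-k^{1/10})$.
\end{lemma}

\begin{proof}
Let $A_\eps$ be the event $\|\Phi_\eps\|\leq\exp(-k^{1/10})$. It says that the centered Gaussian vector $\Psi_\eps=(\Phi_\eps-v_\eps)/\sqrt k$ lies in a certain ball, all of whose points satisfy $\|y\|^2=O(k^{1/5})$. With $\varrho=\langle\eps,\eps'\rangle/k$, the cross-covariance of $\Psi_\eps$ and $\Psi_{\eps'}$ is $\varrho I+O(k^{-1/2})$ in operator norm.

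A centered Gaussian density on $\R^{D'}$ whose covariance is within $\beta\leq1/2$ of the identity differs from the standard density at $y$ by a factor $\exp(O(\beta(D'+\|y\|^2)))$. Hence, if $|\varrho|\leq k^{-1/3}$, then
\[
\frac{\Pr(A_\eps\cap A_{\eps'})}{\Pr(A_\eps)\Pr(A_{\eps'})}\leq\exp\big(O(k^{-1/3+1/5})\big)=1+O(k^{-2/15}).
\]
The ball contains a cube of side $\exp(-k^{1/10})/\sqrt{kD}$, so $\Pr(A_\eps)\geq\exp(-O(k^{1/5}))$. The ratio above is therefore at most $\exp(O(k^{1/5}))$ for all pairs $\eps,\eps'$. By Hoeffding's inequality, the fraction of pairs with $|\varrho|>k^{-1/3}$ is at most $2\exp(-k^{1/3}/2)$.

Thus $\Lambda=2^{-k}\sum_\eps \mathbf 1_{A_\eps}/\Pr(A_\eps)$ has mean $1$ and variance $O(k^{-2/15})$. Chebyshev's inequality bounds $\Pr(\Lambda=0)$ as claimed.
\end{proof}

We will obtain the vectors $\xi_l$ from pairs. If $X,X'$ are independent centered Gaussians with standard deviation $\nu$, then
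\begin{equation}\label{eq:pair}
X=\frac{X+X'}2+\frac{\nu}{\sqrt2}\,\xi,\qquad X'=\frac{X+X'}2-\frac{\nu}{\sqrt2}\,\xi ,
\end{equation}
where the \emph{normalized difference} $\xi$ is a standard Gaussian independent of the \emph{pair sum} $X+X'$.

\medskip

The second result provides the network. Long transients of symmetric threshold networks are classical \cite{Goles1981}, but we need a matrix of a special form. Let $\lambda=10^{-3}$.

\begin{lemma}\label{lemma:network}
For every $r\geq 2$ there are a graph of maximum degree at most $10$ on the nodes $0,\ldots,7r-1$, weights $g_{a,e}$ for all edges $e$ and nodes $a\in e$, thresholds $\theta_a$, and states $s^{(t)}\in\{0,1\}^{7r}$ with the following properties. Let
\[
G_{ab}=\sum_{e\ni a,b}g_{a,e}\,g_{b,e}.
\]
\begin{enumerate}[(a)]
\itemsep0em
\item For every edge $e=\{a,b\}$, both $|g_{a,e}|$ and $|g_{b,e}|$ are $\Theta(\lambda^a)$. Moreover, $\theta_a=O(\lambda^{2a})$.
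\item For all $a$ and $t\geq0$, the number $(Gs^{(t)})_a-\theta_a$ has absolute value $\Theta(\lambda^{2a})$. It is positive if and only if $s^{(t+1)}_a=1$.
\item $s^{(t+1)}\neq s^{(t)}$ for all $t\leq 2^r+1$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Write $(i,k)$ for node $7i+k$, where $0\leq i<r$ and $0\leq k\leq6$. The nodes $(i,2)$ and $(i,5)$ with $i<r-1$ are called \emph{waiting}. Let $s^{(0)}=0$, and define the successor $s'$ of a state $s$ by $s'_{0,0}=1$ and
\begin{align*}
s'_{i+1,0}&=s_{i,0}\wedge(\neg s_{i,2}\vee s_{i,3}),\\
s'_{i,k}&=s_{i,0}\wedge s_{i,k-1}\wedge(s_{i,k}\vee s_{i+1,6})&&\text{if $(i,k)$ is waiting},\\
s'_{i,k}&=s_{i,0}\wedge s_{i,k-1}&&\text{for all other nodes with $k\geq1$}.
\end{align*}
All states of the sequence satisfy
\begin{equation}\label{eq:invariant}
s_{i,1}\geq s_{i,2}\geq\cdots\geq s_{i,6},\qquad\text{and}\qquad s_{i,1}>s_{i,2}\ \Longrightarrow\ s_{i+1,0}=1\quad(i<r-1).
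\end{equation}
Indeed, if $s_{i,0}=0$, then all six bits become $0$. Otherwise the ones persist and at most the first zero changes. Also, $s'_{i,1}>s'_{i,2}$ forces $s_{i,0}=1$ and $s_{i,2}=0$.

\emph{Length of the sequence.} Let $\ell_i=6(2^{r-i}-1)$. Suppose that bit $(i,0)$ turns on at time $t$ and stays on until bit $(i,6)$ is on. We claim that the latter first happens at time $t+\ell_i$. At time $t$, the bits $(i,1),\ldots,(i,6)$ are off, and so is $(i+1,0)$ if it exists. For $i=r-1$ the six bits turn on one after another.

For $i<r-1$ we use induction. Bits $(i,1)$ and $(i+1,0)$ turn on at time $t+1$. Bit $(i,2)$ waits until $(i+1,6)$ turns on, which happens at time $t_1=t+1+\ell_{i+1}$. At time $t_1+1$, bit $(i,2)$ turns on. At time $t_1+2$, bit $(i,3)$ turns on and $(i+1,0)$ turns off. At time $t_1+3$, bits $(i,4)$ and $(i+1,0)$ turn on and $(i+1,6)$ turns off. After $\ell_{i+1}$ further steps, $(i+1,6)$ is on again, and $(i,5)$ and $(i,6)$ follow in two steps. The total is $2\ell_{i+1}+6=\ell_i$.

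So bit $(0,6)$ changes at time $1+\ell_0$, and no earlier state is a fixed point. This proves (c).

\emph{Weights.} The edges $e$ and their coefficients $\omega_e$ are as follows:
\begin{itemize}
\itemsep0em
\item $(i,0)$ is joined to $(i,1),\ldots,(i,6)$, and $(i,k-1)$ to $(i,k)$ for $2\leq k\leq6$, with coefficient $1$.
\item $(i,0)$, $(i,2)$, and $(i,3)$ are joined to $(i+1,0)$ with coefficients $2$, $-1$, and $1$.
\item $(i,2)$ and $(i,5)$ are joined to $(i+1,6)$ with coefficient $1/8$.
\end{itemize}
For $e=\{a,b\}$ with $a<b$, let $g_{a,e}=\omega_e\lambda^{b-1/2}$ and $g_{b,e}=\lambda^{b+1/2}$. Since $b\leq a+11$, the weights satisfy (a). We have $G_{ab}=\omega_e\lambda^{2b}$, and
\[
\sum_{b>a}|G_{ab}|\leq20\lambda^{2a+2},\qquad G_{aa}\leq40\lambda^{2a+1},\qquad G_{aa}\geq\lambda^{2a+1}\quad(a>0).
\]
Thus $\lambda^{-2a}(Gs)_a$ is within $0.05$ of $\sum_{b<a}\omega_{\{a,b\}}s_b$, where the sum runs over neighbors of $a$.

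\emph{Thresholds.} Let $\theta_a/\lambda^{2a}$ be $-1/2$ for $a=0$, $1/2$ for $a=(i,1)$, and $3/2$ for every other node that is not waiting. Then (b) holds for these nodes with margin $0.2\lambda^{2a}$.

For a waiting node $a=(i,k)$, put $b=(i+1,6)$ and
\[
\theta_a=2\lambda^{2a}+\tfrac12G_{ab}+\mathbf 1_{k=2}\,G_{a,(i+1,0)} .
\]
If one of $s_{i,0},s_{i,k-1}$ is $0$, then $(Gs)_a-\theta_a\leq-0.9\lambda^{2a}$. If both are $1$ and $s_a=1$, then $(Gs)_a-\theta_a\geq\lambda^{2a+1}-40\lambda^{2a+2}$. If both are $1$ and $s_a=0$, then \eqref{eq:invariant} gives $s_{i,k+1}=0$, and also $s_{i+1,0}=1$ when $k=2$. Hence $(Gs)_a-\theta_a=G_{ab}(s_b-\frac12)$. This proves (b).
\end{proof}

\subsection{Construction of the Sample}\label{sec:sample}

Asymptotic notation refers to $r\to\infty$. We set
\[
q=r^{20},\qquad L=q^{20},\qquad K=L^{20},\qquad M=K^{20},\qquad \kappa=K^2,\qquad \eta=e^{-r^2}.
\]
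The sample has $2q$ \emph{switch series} for each node of the network, and $2K$ \emph{memory series}. So $N=14rq+2K$. We first describe the series without noise.

\paragraph{Columns.}
We call the indices of the solution \emph{columns} and number them $0,\ldots,n-1$, where $n=n_0+8K+2$ and $n_0$ is defined below. Columns $0$ and $n-1$ are the \emph{end columns}. The others are grouped into \emph{teeth} $(2i-1,2i)$, each made of a \emph{positive} and a \emph{negative} column. Columns $1,\ldots,n_0$ are the \emph{working columns}, and the next $8K$ are the \emph{latch columns}. All series have length $m=nM$.

For each node $a$, add to the network a new \emph{idle edge} $e_a=\{a,\,a+1 \bmod 7r\}$ with both weights zero. It may be parallel to an existing edge. The original edges are called \emph{proper}. For every edge $e=\{a,b\}$ with $a<b$, form the string
\[
Z_e\;=\;\circ\;a\;b\;\;a^{16L+3}\;\bullet\;b^{16L+3}\;\;a\;b\;\circ ,
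\]
where exponents denote repetition. The working teeth are labelled from left to right as follows: first $aaa$ for every node $a$, then $Z_eZ_e$ for every edge $e$, and finally $aaa$ for every node $a$. This defines $n_0=O(rL)$.

We call $Z_eZ_e$ the \emph{zone} of $e$. Within a zone, $a^{16L+3}$ is a \emph{run} of $a$, and the single teeth labelled $a$ are \emph{guards}. Let $h_a=1+(a+1)/\kappa$. The \emph{height} $h(j)$ of a working column $j$ is $\pm h_a$ if its label is $a$, and $\pm1$ if its label is $\circ$ or $\bullet$. The sign is that of the column.

\paragraph{Switch series.}
Fix a node $a$ and number its teeth $1,\ldots,T$. For $1\leq i<T$, \emph{link} $i$ is the interval from the negative column of tooth $i$ to the positive column of tooth $i+1$. Links $0$ and $T$ are the remaining intervals on the left and on the right. The \emph{gap} of a link consists of its columns that are not labelled $a$. A link is \emph{closed} if its gap is empty, and \emph{open} otherwise. The closed links are $1,2,T-2,T-1$ and those inside runs.

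Write $\hi=h_a$ and $\lo=-h_a$, and define the words
\[
W_0=\lo^{2M}\,\hi^{M},\qquad W_k=\lo^{(k+2)M}\;0\;\hi^{(k+1)M}\quad(k=1,2,3).
\]
Every switch series of $a$ is a copy of the concatenation $x_a^\circ=w_1w_2\cdots w_T$. If tooth $i$ is the first or second guard in a copy of $Z_e$, then $w_i=W_2$ or $w_i=W_3$, respectively. Along a run, the words are $W_1,W_0,W_1,\ldots,W_0,W_1$. The remaining six words are
\begin{align*}
w_1&=0\;\hi^{M'}, & w_2&=\lo^M\,\hi^{2\kappa}\,\lo^{\kappa}\,\hi^M, & w_3&=\lo^{6M}\;0\;\hi^{6M},\\
w_T&=\lo^M\;0, & w_{T-1}&=\lo^M\,\hi^{\kappa}\,\lo^{2\kappa}\,\hi^M, & w_{T-2}&=\lo^{6M}\;0\;\hi^{6M},
\end{align*}
where $M'\geq M$ makes the total length equal to $m$. A \emph{block} is a maximal substring of equal nonzero elements. It is \emph{long} if it has at least $M$ elements.

We define two \emph{standard paths}:
\begin{itemize}
\itemsep0em
\item $p_0$ puts $w_i$ on link $i-1$ for $i\leq T-2$, spreads $w_{T-1}$ over links $T-2$ and $T-1$, and puts $w_T$ on link $T$.
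\item $p_1$ puts $w_1$ on link $0$, spreads $w_2$ over links $1$ and $2$, and puts $w_i$ on link $i$ for $i\geq3$.
\end{itemize}
A spread word has its four blocks aligned to the four columns in order. If a word is put on one link, each long block is aligned to the column of that link with label $a$ and the same sign. On an open link, the zero of the word is aligned to the whole gap. On a closed link, all elements between the long blocks are aligned to one of the two columns. This is the positive column for links $1$ and $2$, and the negative column for links $T-2$ and $T-1$.

Inside runs, the column depends on a sign vector $\eps\in\{\pm1\}^L$. A run has $8L+2$ zeros. All but the first and last are called \emph{inner}. We divide the inner zeros into four \emph{classes} $(\iota,\chi)\in\{0,1\}^2$ of $L$ ordered pairs each, in the same way for all runs. Path $p_\iota$ aligns the two zeros of the $l$-th pair of class $(\iota,\chi)$ to columns of signs $\eps_l$ and $-\eps_l$, respectively. In all other cases, a zero on a link inside a run goes to the negative column. Note that every link inside a run carries $W_1$ under one standard path and $W_0$ under the other.

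\paragraph{Private columns.}
The columns of teeth $2,\ldots,T-1$ are \emph{private} to $a$. At such a column, the multiset aligned to it by one standard path contains the multiset aligned to it by the other. We call the difference the \emph{surplus}. By inspection, the surplus at $j$ consists of between $M$ and $6M$ copies of $h(j)$, with two possible additions:
\begin{itemize}
\itemsep0em
\item one zero, if a standard path aligns a zero to $j$;
\item $\kappa$ copies of $-h(j)$, if $j$ is the private column of link $1$ or $T-1$.
\end{itemize}
Let $\zeta_j^\circ$ be the mean of the surplus if $j$ is private to some node. Let $\zeta_j^\circ=h(j)$ for every other working column. In all cases $\zeta_j^\circ=h(j)+O(\kappa/M)$.

\paragraph{Memory series.}
For $1\leq k\leq 2K$, the $k$-th memory series is $0\,y_1\,y_2\cdots y_n\,0$. Here $y_j$ is the single element $(-1)^{j+1}$, except that $y_{n_0+4k-1}$ is a long block of $m-n-1$ ones. The standard paths $p_0$ and $p_1$ align the two zeros to the end columns. They align $y_j$ to column $\min\{j,n-1\}$ and to column $\max\{j-2,0\}$, respectively. So the long block lies on one of two latch columns, which no other long block uses.

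\paragraph{Noise.}
We add independent centered Gaussian noise to all elements. Its standard deviation is $\sigma_0=M^{-5}$, with three exceptions:
\begin{itemize}
\itemsep0em
\item $\tau=M^{-3}$ for the inner zeros of the first run of $a$ in the zone of each proper edge $e\ni a$;
\item $\tau'=M^{-2}$ for the inner zeros of class $(1,0)$ of the first run of $a$ in the zone of $e_a$;
\item $\rho=1/L$ for the elements $y_1,\ldots,y_{n_0}$ of each memory series.
\end{itemize}
The zeros in the first two items are called \emph{tuning zeros}. Section \ref{sec:proof} passes to noise of uniform size. We keep the names zero, block, $\hi$, and $\lo$ for the perturbed elements.

\subsection{Optimal Warping Paths of the Sample}\label{sec:paths}

This section works under the following hypothesis.
\begin{quote}
(H) Every noise variable has absolute value at most $r$ times its standard deviation. The configuration $P$ consists of standard paths for one sign vector $\eps$. The solution $z=z(P)$ satisfies $|z_j-\zeta_j^\circ|\leq M^{-3/2}$ at all working columns.
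\end{quote}
The other elements of $z$ can be read off from $P$. At the end columns, $|z_j|\leq r\rho$. At a latch column without a long block, $z_j=\pm2K/N+O(r\sigma_0)$. At a latch column with a long block, $z_j=1+O(N/m)$. In particular, $z_j=\pm1+o(1)$ at every column of a tooth. We call a cell \emph{opposite} if it aligns an element of a block to a column of the opposite sign. Such a cell costs $4+o(1)$.

\begin{lemma}\label{lemma:switch}
Assume (H). If $x$ differs from $x_a^\circ$ by at most $M^{-3/2}$ in every element, then every optimal path between $x$ and $z$ is $p_0$ or $p_1$.
\end{lemma}

\begin{proof}
A path has fewer than $2m$ cells. Replacing $x$ by $x_a^\circ$ thus changes its cost by $O(mM^{-3/2})=o(1)$, and we compute with $x_a^\circ$ until the last step. Let $\nu_\iota$ be the number of zeros that $p_\iota$ puts on closed links. Since $z_j=h(j)+O(\kappa/M)$ at the columns labelled $a$,
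\begin{equation}\label{eq:standard}
C_{p_\iota}(x,z)=\sum_{j\text{ not labelled }a}z_j^2+h_a^2(\nu_\iota+4\kappa)+o(1)<5\kappa .
\end{equation}
Let $p$ be an optimal path.

\emph{Long blocks.} At a column not labelled $a$, the value $z_j$ has distance at least $1/(2\kappa)$ from $\pm h_a$. Since $M/(4\kappa^2)>6\kappa$, every long block meets a column with label $a$ and its own sign. Fix one such \emph{home cell} for each long block.

There are $2T-2$ long blocks and $2T$ columns labelled $a$. Both sequences alternate in sign and begin with a positive member. So the home of the $k$-th long block is the $k$-th or the $(k+2)$-th of these columns, and the offset does not decrease with $k$.

If the two long blocks of $w_2$ have the same offset, then its two short blocks are confined to a closed link. This forces at least $\kappa$ opposite cells. The same holds for $w_{T-1}$. By \eqref{eq:standard}, this cannot happen for both words. Hence the offset changes inside $w_2$ or inside $w_{T-1}$. In other words, all home cells lie on one standard path $p_\iota$.

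\emph{Pieces between home cells.} Cut $p$ and $p_\iota$ at the home cells and compare corresponding pieces.
\begin{enumerate}
\itemsep0em
\item Consider a piece inside a tooth, along $W_0$, or along a spread word. It contributes $o(1)$ to \eqref{eq:standard}. Any deviation from $p_\iota$ contains an opposite cell.
\item Along $w_2$ or $w_{T-1}$ on a single link, $p_\iota$ has $\kappa$ opposite cells. Every other piece has at least $\kappa+1$.
\item On a closed link with a zero, every cell of the zero costs $h_a^2+O(\kappa/M)$. A piece with only one such cell and no opposite cell agrees with $p_\iota$ up to the column of the zero.
\item On an open link, choose one cell of $p$ in every column of the gap, preferring $\lo$ to $\hi$ and $\hi$ to the zero. The chosen cells use $\lo$ on a prefix and $\hi$ on a suffix of the gap. In the prefix, their costs exceed $z_j^2$ by $h_a^2+2h_az_j$. Up to $o(1)$ each, these numbers are $3,-1,3,-1,\ldots$, and $1$ at an end column. So a nonempty prefix adds at least $0.9$. By symmetry, so does a nonempty suffix. If both are empty, then any deviation from $p_\iota$ aligns the zero to a column labelled $a$, which also adds at least $0.9$.
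\end{enumerate}
Outside the gaps we have counted $O(n+\kappa)$ cells, each with error $O(\kappa/M)$, so the total error is $o(1)$. Hence $C_p\geq C_{p_\iota}+0.9-o(1)$, unless $p$ agrees with $p_\iota$ up to the columns of the zeros on closed links.

\emph{Zeros.} On such a link, the column that $p_\iota$ uses for the zero has $|\zeta_j^\circ|\leq h_a-1/(6M)$. The other column has $|\zeta_j^\circ|=h_a$. The perturbed zero is therefore strictly closer to the value of $z$ at the former column. Thus $p=p_\iota$.
\end{proof}

\begin{lemma}\label{lemma:memory}
Assume (H). The path that $P$ assigns to a memory series is its unique optimal path to $z$.
\end{lemma}

\begin{proof}
The assigned path puts two nonzero elements on an end column, at cost $2+o(1)$. Its other cells cost
\[
O\big(n_0(r\rho)^2+K(rq/K)^2+m(N/m)^2\big)=o(1).
\]
So an optimal path $p$ has no opposite cell. It also has at most two \emph{mismatches}, meaning cells that align a block to an end column or a zero to a column of a tooth.

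A block that avoids the end columns therefore meets exactly one column. Two such blocks cannot share this column, because a block of the other sign lies between them. There are $n$ blocks and $n-2$ columns in teeth. Hence exactly two blocks meet an end column, there is no further mismatch, and the other blocks fill the teeth in order. As column $1$ is positive, the two exceptional blocks are $y_1,y_2$ or $y_{n-1},y_n$. Thus $p$ is a standard path.

The standard path not assigned by $P$ puts the long block on a column with $z_j\leq1-1/N$. It costs at least $M/(2N)^2>3$.
\end{proof}

\subsection{Choice of the Initial Configuration}\label{sec:tuning}

We make three choices: a set $\cS_a$ of $q$ switch series for every node $a$, the sign vector $\eps$, and a standard path for every memory series. For a state $s\in\{0,1\}^{7r}$, the configuration $P(s)$ then assigns $p_{s_a}$ to the series in $\cS_a$, assigns $p_0$ to all other switch series, and assigns the chosen paths to the memory series. Let $V_j(s)$ be the number of elements that $P(s)$ aligns to column $j$. From now on, $j$ ranges over the working columns.

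Let $x$ be a switch series of $a$. Let $Y_j(x)$ be the sum of its elements aligned to $j$ by $p_1$ minus the corresponding sum for $p_0$. Let $\Delta_{a,j}$ be the corresponding difference in the number of elements. We have $|\Delta_{a,j}|=\Theta(M)$ if $j$ is private to $a$, and $\Delta_{a,j}=0$ otherwise. The advantage of $p_1$ over $p_0$ is
\begin{equation}\label{eq:H}
H_x(z)=C_{p_0}(x,z)-C_{p_1}(x,z)=Q(x)+\sum_j\big(2Y_j(x)z_j-\Delta_{a,j}z_j^2\big),
\end{equation}
where $Q(x)$ does not depend on $z$. Only working columns occur, because the two paths agree elsewhere. Put
\[
\bar Y_{a,j}=\frac1q\sum_{x\in\cS_a}Y_j(x),\qquad
\zeta_j=\begin{cases}\bar Y_{a,j}/\Delta_{a,j}&\text{if $j$ is private to a node $a$,}\\ h(j)&\text{otherwise.}\end{cases}
\]
Without noise, $\zeta=\zeta^\circ$. Let $\res_j$ be the sum of $x_i-\zeta_j$ over all elements $x_i$ that $P(0)$ aligns to $j$. Then
\begin{equation}\label{eq:mean}
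z_j(P(s))=\zeta_j+\frac{\res_j+\sum_as_a\,q\,(\bar Y_{a,j}-\Delta_{a,j}\zeta_j)}{V_j(s)} .
\end{equation}

Next we define targets for the terms in the numerator. Let $a\in e$. Each copy of $Z_e$ contains a gap of $a$ that consists of the tooth $\bullet$ and the run of the other node of $e$. On this gap, let $\gamma_{a,j}=\sigma_0g_{a,e}$ in the first copy and $\gamma_{a,j}=-\sigma_0g_{a,e}$ in the second copy. Let $\gamma_{a,j}=0$ elsewhere.

If $p_\iota$ puts an inner zero of class $(\iota,1)$ on a link in a run of $a$ in the zone of $\{a,b\}$, let $\alpha_j=-\gamma_{b,j}$ at both columns of that link. Let $\alpha_j=0$ elsewhere. The desired displacement of the solution is
\[
u_j(s)=\frac{\alpha_j+\sum_as_a\gamma_{a,j}}{V_j(s)} .
\]
It vanishes except on the runs and the teeth $\bullet$ of proper edges. On the zone of $e=\{a,b\}$ it depends on $s$ only through $(s_a,s_b)$. It takes opposite values at corresponding columns of the two copies of $Z_e$. Therefore
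\begin{equation}\label{eq:mirror}
\sum_{j\text{ in the zone of }e}u_j(s)=0 .
\end{equation}

\begin{proposition}\label{prop:tuning}
With probability $1-O(r^{-2})$, the noise satisfies the bound in (H), and the three choices can be made such that for all nodes $a$, switch series $x$ of $a$, working columns $j$, and states $s$:
\begin{enumerate}[(T1)]
\itemsep0.2em
\item $q\,(\bar Y_{a,j}-\Delta_{a,j}\zeta_j)=\gamma_{a,j}+O(\eta)$.
\item $\langle Y(x)-Y(x_a^\circ),\,u(s)\rangle=O(\eta)$.
\item $H_x(\zeta)=-\frac{8\sigma_0^2}{qN}\theta_a+O(\eta)$ if $x\in\cS_a$, and $H_x(\zeta)=-\tau'+O(\eta)$ otherwise.
\item $\res_j=\alpha_j+O(\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma \ref{lemma:sums} three times, with $k=q$, $L$, and $K$. Each application fails with probability $O(r^{-2})$ and otherwise leaves an error of at most $\eta$. Each time we condition on some noise variables and pair sums. We assume that these, and the sums of pair sums that occur below, are at most $r$ times their standard deviations. This concerns polynomially many centered Gaussians and fails with probability $e^{-\Omega(r^2)}$.

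\medskip\noindent
\emph{Step 1: the sets $\cS_a$.} Condition (T1) holds by definition if $j$ is private to $a$. It also holds on the first and last tooth of $a$ and on links $0$ and $T$, where $Y_j=0$.

It remains to treat the gaps of the open links $i$ with $3\leq i\leq T-3$. There are $O(1)$ such links per node. On the gap of link $i$ we have $Y_j(x)=x[i]-x[i+1]$, where $x[i]$ is the perturbed zero of $w_i$. None of these zeros is inner. Since $\gamma_{a,j}$ is constant on every gap, there are numbers $\beta_{a,i}=O(\sigma_0)$ with $\beta_{a,i}-\beta_{a,i+1}=\gamma_{a,j}$ on all these gaps. It suffices to achieve
\[
\sum_{x\in\cS_a}x[i]=\beta_{a,i}+O(\eta)
\]
for the $D=O(r)$ relevant pairs $(a,i)$.

Divide the switch series of each node into $q$ pairs, and let the $l$-th sign decide which member of the $l$-th pair joins $\cS_a$. Condition on the pair sums of the relevant zeros. By \eqref{eq:pair}, the errors divided by $\sigma_0/\sqrt2$ have the form required by Lemma \ref{lemma:sums}, with $E=0$ and $\|v\|=O(\sqrt D\,r\sqrt q)\leq q^{3/5}$. This gives (T1) for every $\eps$.

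\medskip\noindent
\emph{Step 2: the signs $\eps$.} Condition on all noise of standard deviation $\sigma_0$, which determines the sets $\cS_a$. Condition also on the sums of the pairs of tuning zeros. Let $\xi_l$ collect the normalized differences of the $l$-th pairs of all classes of tuning zeros in all switch series. For a series $x$ of node $a$, it has four coordinates for each proper edge at $a$ and one coordinate for $e_a$. Its dimension is $D=O(rq)\leq L^{1/10}$. We now express (T2) and (T3) as one condition per coordinate.

\emph{Condition (T2).} Write $\tilde Y=Y(x)-Y(x_a^\circ)$. The zone of an edge not incident with $a$ lies in one gap of $a$. There $\tilde Y_j$ is constant, so the zone contributes nothing by \eqref{eq:mirror}.

Consider the zone of a proper edge $e=\{a,b\}$, and put $\gamma=\sigma_0g_{b,e}$. In state $s$, the number of switch series of $a$ that use $p_\iota$ is $fq$, where $f=s_a$ for $\iota=1$ and $f=2-s_a$ for $\iota=0$. Suppose that $p_\iota$ aligns a tuning zero of class $(\iota,\chi)$ to a column $j$. Depending on the sign of $j$, the value $u_j(s)$ is
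\[
u^+=\frac{\gamma\,(s_b-\chi)}{N-2q+2qM+fq(M+1)}\qquad\text{or}\qquad
u^-=\frac{\gamma\,(s_b-\chi)}{N-2q+4qM+fq(M+1)} .
\]
Under $p_{1-\iota}$, all zeros of this class lie on columns with one common value of $u_j(s)$. By \eqref{eq:pair}, the $l$-th pair of the class thus contributes
\[
(2\iota-1)\frac{\tau}{\sqrt2}\,(u^+-u^-)\,\eps_l\,\xi_l^{(\iota,\chi)}
\]
to $\langle\tilde Y,u(s)\rangle$, plus its pair sum times a factor $O(|\gamma|/(qM))$ that does not depend on $l$. Moreover,
\[
u^+-u^-=\frac{\gamma}{qM}\,(s_b-\chi)\big(\varphi(f)+o(1)\big),\qquad\varphi(f)=\frac1{2+f}-\frac1{4+f}.
\]
As functions of $s_a\in\{0,1\}$, the terms $\varphi(s_a)$ and $\varphi(2-s_a)$ have values $(\frac14,\frac2{15})$ and $(\frac1{12},\frac2{15})$. They are linearly independent, and so are the functions $s_b$ and $s_b-1$. Hence the four classes yield a basis of the functions of $(s_a,s_b)$.

The remaining noise contributes $O(r\sigma_0|\gamma|)$ per column. Indeed, on a run of $a$ it adds $O(Mr\sigma_0)$ to $\tilde Y_j$, and there $u_j=O(|\gamma|/M)$. On a gap it adds $O(r\sigma_0)$, and there $u_j=O(|\gamma|)$ by Lemma \ref{lemma:network}(a).

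Altogether, the contributions of the zone for the four values of $(s_a,s_b)$ form a vector
\begin{equation}\label{eq:block}
\frac{\gamma\tau}{\sqrt2\,qM}\;B\Big(\sum_l\eps_l\,\xi_l^{x,e}+v_\eps^{x,e}\Big).
\end{equation}
Here $\xi_l^{x,e}\in\R^4$ is the part of $\xi_l$ that belongs to $x$ and $e$. The $4\times4$ matrix $B$ and its inverse have norm $O(1)$. The vector $v_\eps^{x,e}$ is fixed by the conditioning and has norm
\[
O\big(r\sqrt L+nrqM\sigma_0/\tau\big)=O(r\sqrt L).
\]

\emph{Condition (T3).} Without noise, $H_x(\zeta)=0$. To see this, note that only private columns of $a$ contribute. Each contributes, up to sign, the sum of squared deviations of its surplus from the mean. This vanishes on open links. The $16L+2$ links inside a run contribute $\pm h_a^2M/(M+1)$ with alternating signs. Links $1$ and $2$ cancel links $T-1$ and $T-2$. Consequently, if only the tuning zeros are left without noise, then $H_x(\zeta)=O(mr\sigma_0)=o(\tau')$.

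We claim that $H_x(\zeta)$ is an affine function of the tuning zeros of all series. An inner zero occurs once in each standard path and so does not enter $Q(x)$. At a column not private to $a$, the term $2Y_j(x)\zeta_j$ of \eqref{eq:H} is affine with coefficients $O(r\sigma_0)$. A column private to $a$ contributes $(2Y_j(x)\bar Y_{a,j}-\bar Y_{a,j}^2)/\Delta_{a,j}$ and involves at most one position of a tuning zero.

Fix such a position. Let $X$ be its value in $x$ and $\bar X$ its average over $\cS_a$. Let $o_\iota\in\{\pm1\}$ be the sign of its column under $p_\iota$. That column contributes
\[
(2\iota-1)\,\frac{2(A_\iota+X)(\bar A_\iota+\bar X)-(\bar A_\iota+\bar X)^2}{M+1},
\]
where $A_\iota$ and $\bar A_\iota$ are fixed by the conditioning and equal $o_\iota h_aM+O(Mr\sigma_0)$. In the sum over $\iota$, the quadratic terms $2X\bar X-\bar X^2$ cancel. This proves the claim. With $h'=h_aM/(M+1)$, the coefficient of $X$ is $2h'(o_1-o_0)+O(r\sigma_0)$, and that of $\bar X$ is $O(r\sigma_0)$.

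For the $l$-th pair $X,X'$ of tuning zeros of $x$ in the zone of $e_a$, we have $o_0=-1$ and $o_1=\pm\eps_l$. Its main contribution is $2h'\big(\eps_l(X-X')+X+X'\big)$. All other tuning zeros of $x$ have standard deviation $\tau=\tau'/M$. Hence $H_x(\zeta)$ minus its target in (T3) equals
\begin{equation}\label{eq:row}
2\sqrt2\,h'\tau'\Big(\sum_l\eps_l\,\xi_l^{x,e_a}+E_\eps^x\,\xi+v_\eps^x\Big),
\end{equation}
where the row vector $E_\eps^x$ has entries $O(1/M)$ and $v_\eps^x=O(r\sqrt L)$.

Stack the expressions in parentheses in \eqref{eq:block} and \eqref{eq:row}. Lemma \ref{lemma:sums} applies, because $\|E_\eps\|=O(D\sqrt L/M)\leq1$ and $\|v_\eps\|=O(\sqrt D\,r\sqrt L)\leq L^{3/5}$. It provides a vector $\eps$ that satisfies (T2) and (T3).

\medskip\noindent
\emph{Step 3: the paths of the memory series.} Divide the memory series into $K$ pairs. In the $l$-th pair, one member takes $p_0$ and the other takes $p_1$, as decided by a sign $\eps'_l$. Let $\xi_l\in\R^{n_0}$ now consist of the normalized differences of their noise at $y_1,\ldots,y_{n_0}$. Condition on the corresponding pair sums and on all other noise. By \eqref{eq:pair}, the part of $\res$ that is still random is
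\[
\frac{\rho}{\sqrt2}\,B'\sum_l\eps'_l\,\xi_l,\qquad\text{where }(B'y)_j=y_j-y_{j+2}
\]
and coordinates beyond $n_0$ are read as zero. We have $\|B'\|\leq2$. The inverse of $B'$ has entries $0$ and $1$, so its norm is at most $n_0$.

We bound the other part of $\res_j-\alpha_j$. Every switch series contributes $O(1)$. This is clear unless $j$ is private to its node. In that case, we may ignore the noise at a cost of $o(1)$. The surplus then contributes nothing. The elements common to both paths are copies of $h(j)$. There are $2\kappa$ of them at distance $O(\kappa/M)$ from $\zeta_j^\circ$ on links $1$ and $T-1$, and $O(M)$ of them at distance $O(1/M)$ elsewhere. The memory series contribute $O(r\rho\sqrt K)$ through their pair sums, and $O(Kr/\kappa)$ otherwise. Therefore
\[
\res-\alpha=\frac{\rho}{\sqrt2}\,B'\Big(\sum_l\eps'_l\,\xi_l+v_{\eps'}\Big),\qquad
\|v_{\eps'}\|=O\big(n_0^{3/2}(r\sqrt K+rq/\rho)\big)\leq K^{3/5}.
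\]
Since $n_0\leq K^{1/10}$, Lemma \ref{lemma:sums} gives (T4).
\end{proof}

\subsection{Proof of Theorem \ref{theorem:main}}\label{sec:proof}

Suppose that the event of Proposition \ref{prop:tuning} occurs. We show that DBA, started at $P(s^{(0)})$, passes through the configurations $P(s^{(t)})$ for the states of Lemma \ref{lemma:network}.

\paragraph{One iteration.}
Let $s=s^{(t)}$, $z=z(P(s))$, and $u=u(s)$. By \eqref{eq:mean}, (T1), and (T4),
\[
z_j=\zeta_j+u_j+O(r\eta)
\]
at every working column. Since $\zeta_j=\zeta_j^\circ+O(r\tau')$ and $u_j=O(\sigma_0)$, hypothesis (H) holds. By Lemma \ref{lemma:memory}, the memory series keep their paths. By Lemma \ref{lemma:switch}, the next path of a switch series $x$ is determined by the sign of $H_x(z)$.

On bounded sets, $H_x$ is $O(m)$-Lipschitz in the maximum norm. If $x$ is a switch series of $a$ outside $\cS_a$, then (T3) gives $H_x(z)=-\tau'+O(m\sigma_0)<0$. So $x$ keeps the path $p_0$.

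Now let $x\in\cS_a$. Expanding \eqref{eq:H} gives
\[
H_x(\zeta+u)=H_x(\zeta)+2\langle Y(x)-\bar Y_a,u\rangle+2\sum_j(\bar Y_{a,j}-\Delta_{a,j}\zeta_j)\,u_j-\sum_j\Delta_{a,j}u_j^2 .
\]
The second term is $O(\eta)$ by (T2), applied to all members of $\cS_a$. The third term is $\frac2q\sum_j\gamma_{a,j}u_j+O(n\eta)$ by (T1).

The zone of a proper edge $e=\{a,b\}$ has four columns labelled $\bullet$, each with $V_j(s)=N$. Their contribution to $\sum_j\gamma_{a,j}u_j$ is
\[
\frac{4\sigma_0^2}{N}\,g_{a,e}\,(g_{a,e}s_a+g_{b,e}s_b).
\]
Summing over $e$ yields $4\sigma_0^2(Gs)_a/N$. On the runs of these zones, $u_j=O(\sigma_0\lambda^a/M)$. So the runs contribute $O(n\sigma_0^2\lambda^{2a}/M)$ to the third and fourth terms.

We have $qNn/M=o(1)$. Also, $\eta$ times any fixed polynomial in $r$ is $o(\lambda^{14r})$. Together with (T3), this gives
\begin{equation}\label{eq:simulation}
H_x(z)=\frac{8\sigma_0^2}{qN}\Big((Gs)_a-\theta_a+o(\lambda^{2a})\Big).
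\end{equation}
By Lemma \ref{lemma:network}(b), $H_x(z)$ is nonzero, and it is positive exactly when $s_a^{(t+1)}=1$. Hence $P(s^{(t+1)})$ is the only configuration of optimal paths at $z$. This proves the simulation and assertion (ii).

\paragraph{Descent.}
Let $t\leq2^r$. By Lemma \ref{lemma:network}(c), the unique optimal configurations at $z^{(t)}$ and $z^{(t+1)}$ differ. So $z^{(t)}\neq z^{(t+1)}$. The total cost of $P^{(t+1)}$ equals $NJ(z^{(t)})$ at $z^{(t)}$. It is strictly smaller at its unique minimizer $z^{(t+1)}$, where it is at least $NJ(z^{(t+1)})$. This proves (i) for $t\leq 2^r$.

\paragraph{Distance to a tie.}
Let $a=7r-1$ and $x\in\cS_a$. Then \eqref{eq:simulation} gives $|H_x(z)|\leq2^{-r}$. In each pair of class $(1,0)$, one zero lies on a positive column under $p_1$ and on a negative column under $p_0$. For fixed $z$, the advantage $H_x(z)$ is affine in this element with slope $4+o(1)$. Changing the element by at most $2^{-r}$ therefore makes the costs of $p_0$ and $p_1$ equal. Lemma \ref{lemma:switch} applies to the changed series, so both paths are optimal. This proves (iii) with distance $2^{-r}$.

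\paragraph{Uniform noise.}
Let $0\leq\sigma\leq m^{-5}$, so that $4\sigma\leq\sigma_0$. Write the noise of Section \ref{sec:sample} as a sum $U+U'$ of independent centered Gaussian vectors, where the entries of $U'$ are independent with standard deviation $4\sigma$. By Markov's inequality, with probability $1-O(1/r)$ over $U$, the event of Proposition \ref{prop:tuning} has conditional probability at least $1-1/r$. With probability $1-o(1)$, all entries of $U$ are at most $1/2$ in absolute value.

Fix a value of $U$ with both properties and add it to the noiseless sample. The result is a deterministic sample with elements in $[-2,2]$. The map $x\mapsto(x+2)/4$ commutes with DBA, takes this sample into $[0,1]$, and turns $U'$ into a $\sigma$-perturbation.

Finally, $N,n\leq m$ and $m=O(K^{21})=O(r^{168000})$. For $c=10^{-6}$ and large $r$ we have $m^c\leq r$. This proves Theorem \ref{theorem:main} for $d=1$. \qed

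\subsection{Generalization to Multivariate Time Series}\label{sec:multi}

Fix $d\geq2$ and put the construction in the first coordinate. In the other coordinates, all elements are zero before perturbation. There the noise has standard deviation $\rho$ for $y_1,\ldots,y_{n_0}$ in the memory series, and $\sigma_0$ everywhere else. Define $Y$, $\zeta$, and $\res$ coordinatewise, with $h(j)$, $\gamma$, $\alpha$, and $u$ equal to zero in the additional coordinates.

Steps 1 and 3 of Proposition \ref{prop:tuning} are applied to all coordinates at once. This multiplies the dimension in Lemma \ref{lemma:sums} by the constant $d$. In Step 2, condition (T2) is unchanged. The additional coordinates add to $H_x(\zeta)$ a term $O(mr^2\sigma_0^2)$ that is determined by $\eps$ and the conditioning. We absorb it into $v_\eps^x$. So the proposition remains true.

In the additional coordinates, $z(P(s))$ is $O(r\rho)$ at column $0$ and $O(r\sigma_0)$ at all other columns. These coordinates add $o(1)$ to the cost of a standard path and a nonnegative amount to the cost of any other path. They change the cost of a zero on a closed link by $O(r^2\sigma_0^2)$, which is less than the margin $\Omega(1/M)$ between its two columns. Hence Lemmas \ref{lemma:switch} and \ref{lemma:memory} remain true for the series and solutions to which we apply them.

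At the working columns, the additional coordinates of $z(P(s))$ agree with those of $\zeta$ up to $O(r\eta)$. Thus \eqref{eq:simulation} holds, and the rest of Section \ref{sec:proof} applies without change. \qed

\begin{thebibliography}{99}

\bibitem{Arthur2011}
D.~Arthur, B.~Manthey, and H.~R\"oglin.
\newblock Smoothed analysis of the k-means method.
\newblock \emph{Journal of the ACM}, 58(5), 2011.

\bibitem{Becchetti2022}
L.~Becchetti, A.~da Cunha, A.~Clementi, F.~d'Amore, H.~Lesfari, E.~Natale, and L.~Trevisan.
\newblock On the multidimensional random subset sum problem.
\newblock \emph{arXiv preprint}, arXiv:2207.13944, 2022.

\bibitem{Bruning2024}
F.~Br\"uning, A.~Driemel, A.~Erg\"ur, and H.~R\"oglin.
\newblock On the number of iterations of the DBA algorithm.
\newblock \emph{arXiv preprint}, arXiv:2401.05841, 2024.

\bibitem{Bulteau2020}
L.~Bulteau, V.~Froese, and R.~Niedermeier.
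\newblock Tight hardness results for consensus problems on circular strings and time series.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 34(3):1854--1883, 2020.

\bibitem{Goles1981}
E.~Goles and J.~Olivos.
\newblock The convergence of symmetric threshold automata.
\newblock \emph{Information and Control}, 51(2):98--104, 1981.

\bibitem{Jain2017}
B.~Jain and D.~Schultz.
\newblock Optimal warping paths are unique for almost every pair of time series.
\newblock \emph{arXiv preprint}, arXiv:1705.05681, 2017.

\bibitem{Lueker1998}
G.S.~Lueker.
\newblock Exponentially small bounds on the expected optimum of the partition and subset sum problems.
\newblock \emph{Random Structures \& Algorithms}, 12(1):51--62, 1998.

\bibitem{Michel2024}
L.~Michel and A.~Scott.
\newblock Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut.
\newblock \emph{arXiv preprint}, arXiv:2310.19594, 2024.

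\bibitem{Petitjean2011}
F.~Petitjean, A.~Ketterlin, and P.~Gan\c{c}arski.
\newblock A global averaging method for dynamic time warping, with applications to clustering.
\newblock \emph{Pattern Recognition}, 44(3):678--693, 2011.

\bibitem{Petitjean2016}
F.~Petitjean, G.~Forestier, G.I.~Webb, A.E.~Nicholson, Y.~Chen, and E.~Keogh.
\newblock Faster and more accurate classification of time series by exploiting a novel dynamic time warping averaging algorithm.
\newblock \emph{Knowledge and Information Systems}, 47(1):1--26, 2016.

\bibitem{Sakoe1978}
H.~Sakoe and S.~Chiba.
\newblock Dynamic programming algorithm optimization for spoken word recognition.
\newblock \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 26(1):43--49, 1978.

\bibitem{Schultz2018}
D.~Schultz and B.~Jain.
\newblock Nonsmooth analysis and subgradient methods for averaging in dynamic time warping spaces.
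\newblock \emph{Pattern Recognition}, 74:340--358, 2018.

\bibitem{Spielman2004}
D.A.~Spielman and S.-H.~Teng.
\newblock Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time.
\newblock \emph{Journal of the ACM}, 51(3):385--463, 2004.

\bibitem{Vattani2011}
A.~Vattani.
\newblock k-means requires exponentially many iterations even in the plane.
\newblock \emph{Discrete \& Computational Geometry}, 45(4):596--616, 2011.

\end{thebibliography}

\end{document}
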